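# Lifted Regression and the Sample Complexity of Simulation-Based Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an invertible $s\times s$ linear system, such as the reduced form of a large least squares problem, whose coefficients are known only through independent, identically distributed, unbiased samples with finite variances. We introduce a regression over an enlarged set of unknowns, indexed by subsets of sample batches. Let $\kappa$ be the mean square relative noise in the matrix, measured in a weighted Euclidean norm whose weight matrix has condition number at most $\chi$. We show that with $O((1+\kappa)\log(s\chi))$ samples, outside an event of any fixed small probability, the mean square error in that norm exceeds its classical asymptotic value by at most any fixed small fraction. The method uses $\chi$, but needs neither the norm, nor a preconditioner, nor an initial guess. Its cost is polynomial in $s$, $\chi$, and the number of samples.

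For the unweighted norm, we determine the required number of samples up to an absolute constant, in the worst case over noise distributions. Near-singularity enters only through $\kappa$. In a positive definite example with Gaussian noise, the method succeeds with $O(\log s)$ samples, while solving the averaged system, with or without ridge regularization, fails with $o(\sqrt s)$ samples.

## 1 Introduction

We study linear systems

$$Gr=c, \tag{1}$$

where $G$ is an invertible $s\times s$ matrix, $s\ge2$, and the only information about $G$ and $c$ consists of independent, identically distributed samples $(G_t,c_t)$, $t=1,\ldots,T$, with mean $(G,c)$ and finite second moments. The components of one sample may be arbitrarily dependent. We want to estimate $r^*=G^{-1}c$. (A prime denotes the transpose, $\|\cdot\|$ the Euclidean norm or the induced matrix norm, and $\|\cdot\|_F$ the Frobenius norm. For positive definite $Q$ we write $\|r\|_Q^2=r'Qr$, and $\preceq$ is the positive semidefinite order.)

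Our starting point is the work of Wang, Polydorides, and Bertsekas [WPB09]. They restrict a very large weighted least squares problem, with matrix $A$, right-hand side $b$, and diagonal weight matrix $Z$, to vectors $\Phi r$. This gives Eq. (1) with $G=\Phi'A'ZA\Phi$ and $c=\Phi'A'Zb$, and samples are obtained by drawing entries of $A$. Policy evaluation in dynamic programming and random-design regression have the same form.

Let $\hat G$ and $\hat c$ be the sample means, and put

$$H_t=G^{-1}(G_t-G),\qquad \psi_t=G^{-1}(c_t-G_tr^*),\qquad C=E[\psi_t\psi_t'].$$

As $T\to\infty$, the error $\hat G^{-1}\hat c-r^*$ behaves like the average of the $\psi_t$. Its first-order mean square in the norm $\|\cdot\|_Q$ is therefore

$$\sigma_Q^2/T,\qquad\text{where }\ \sigma_Q^2=\operatorname{tr}(QC).$$

This is asymptotically optimal when the distribution of the samples is unknown (see [Vaa98], Ch. 25). The question is how large $T$ must be before such accuracy can be reached, especially when $G$ is nearly singular. The response in [WPB09] is to combine importance sampling with regression estimates such as

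$$\arg\min_r\big\{(\hat Gr-\hat c)'\Sigma^{-1}(\hat Gr-\hat c)+\beta\|r-\bar r\|^2\big\}, \tag{2}$$

where $\Sigma$ is an estimated covariance and $\bar r$ is a prior guess.

A natural candidate for the answer is the relative noise level

$$\kappa(Q)=\max_{r\ne0}\frac{E\|H_tr\|_Q^2}{\|r\|_Q^2}. \tag{3}$$

Indeed, if $c$ is known exactly, $\kappa(Q)/T$ is the largest first-order relative mean square error over all right-hand sides. Two obstacles stand in the way of working with $T$ close to $\kappa(Q)$:

(a) *The matrix may still be poorly estimated.* The norm of $G^{-1}(\hat G-G)$ depends on the tails of $H_t$, and on $\|E[H_tH_t']\|$, which can exceed $\kappa(I)=\|E[H_t'H_t]\|$ by a factor of order $s$. Inverting $\hat G$ multiplies the noise of each sample by itself, and the resulting bias can erase the solution.

(b) *The relevant norm may be unknown.* The excess least squares cost corresponds to $Q=G$, and the residual to $Q=G'G$. The norms that make $\kappa(Q)$ smallest depend on the distribution of the noise.

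Earlier finite-sample results are mainly of three kinds. The first kind bounds the error of $\hat G$ in norm and applies a perturbation argument (e.g., Pires and Szepesvári [PS12]). The matrix Bernstein inequality [Tro12] and the robust matrix mean of Minsker [Min18] both involve the two variances in (a). The second kind concerns stochastic approximation ([LS18], [MLW20]). It requires the eigenvalues of $G$ to have positive real parts, and its transient depends on the conditioning of $G$.

The third kind corrects the error caused by inversion. Examples are the operator shifting of Etter and Ying [EY22], and the jackknife, which Lin et al. [LSM24] justify for estimating equations when $T$ exceeds $s^{3/2}$. Closest to our work are the corrections that estimate a Taylor or Neumann series by products of distinct samples, that is, by U-statistics [Hoe48]; see Robins et al. [RLT08], Kong and Valiant [KV18], and Chang and Kuchibhotla [CK26]. These need a point about which to expand, supplied by prior spectral bounds or by a pilot estimate that is accurate in norm. Under (a), such a point need not be available.

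Our method recovers the series expanded about the *true* matrix $G$, up to an exponentially small error, without any expansion point. It solves a larger linear regression, in which each batch of samples multiplies only unknowns indexed by other batches. The leave-out principle is familiar from jackknife instrumental variables [AIK99], and the indexing by subsets resembles the Kikuchi matrices of Wein, El Alaoui, and Moore [WEM19]. To our knowledge, the regression and its error formula are new.

Our contributions are as follows:

- A *lifted regression* method (Section 2) and its analysis (Section 3). Suppose that $Q$ has condition number at most $\chi$, and fix $\theta,\varepsilon\in(0,1)$. With $N=O(\log(s\chi/\theta\varepsilon))$ equal batches of at least $4\kappa(Q)$ samples each, the root mean square error outside an event of probability at most $\theta$ is at most
$$\Big(\sqrt{1+4\kappa(Q)/T}+\varepsilon\Big)\,\sigma_Q/\sqrt T .$$
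The same estimate satisfies this for every such $Q$ (Prop. 4, our main result).

- The determination of the number of samples needed for first-order accuracy in the unweighted norm. In the worst case over distributions with $\kappa(I)\le\kappa$, it is $1+\ln s/\ln(1+1/\kappa)$ up to absolute constants, hence of order $\kappa\ln s$ for $\kappa\ge1$ (Section 4).

- An exponential separation from the estimate (2) with $\bar r=0$, and consequences for importance sampling, policy evaluation, and regression (Section 5).

## 2 Lifted Regression Methodology

The method has two parameters, an integer $k\ge1$ and a scalar $\delta\in(0,1/4]$, with default value $\delta=1/4$. We set

$$N=2k+1,\qquad \beta=\delta^k,$$

and assume that $T=Nm$ for an integer $m\ge1$. We divide the samples into $N$ batches of size $m$, and denote the batch means by $(\hat G_i,\hat c_i)$, $i=1,\ldots,N$.

In what follows, $R$ ranges over the subsets of $\{1,\ldots,N\}$ with $k$ elements, and $S$ over those with $k+1$ elements. Taking complements exchanges the two families. The symbol $\operatorname{avg}$ denotes a uniform average.

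We introduce one unknown $x_R\in\Re^s$ for each $R$, and one residual for each $S$:

$$\operatorname{res}_S(x)=\operatorname*{avg}_{i\in S}\big(\hat G_i\,x_{S\setminus i}-\hat c_i\big).$$

With the weight matrix $\Sigma=\operatorname{avg}_i\hat G_i\hat G_i'$, we minimize

$$F(x,r)=\operatorname*{avg}_S\ \operatorname{res}_S(x)'\,\Sigma^{-1}\operatorname{res}_S(x)+\beta\operatorname*{avg}_R\|x_R-r\|^2 \tag{4}$$

jointly over $x=(x_R)$ and $r$. Our estimate $\hat r$ is the $r$-component of a minimizer, say the one of least norm. Since $\beta>0$, it equals $\operatorname{avg}_Rx_R$. If $\Sigma$ is singular, we set $\hat r=0$.

If we allowed $k=0$ and held $r$ fixed at $\bar r$, the minimization over $x$ would have the form (2). For $k=1$ there are three unknown vectors and three equations, one of which is

$$\hat G_1x_{\{2\}}+\hat G_2x_{\{1\}}=\hat c_1+\hat c_2 .$$

The penalty in Eq. (4) restrains only the spread of the $x_R$, so it does not pull the estimate toward a prior guess. Moreover, $F$ is unchanged if all samples are multiplied on the left by one invertible matrix. The method thus behaves as if the system had been preconditioned with the unknown $G^{-1}$.

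There are $\binom Nk\le4^k$ vectors $x_R$, so $\hat r$ can be computed in $O(Ts^2+64^ks^3)$ arithmetic operations. We will see that a logarithmic $k$ suffices.

A singular or rectangular $G$ can be treated through its regularized solution. For fixed positive definite $\Sigma_0$ and $\Gamma$, the minimizer of $\|Gr-c\|^2_{\Sigma_0^{-1}}+\|r-\bar r\|^2_{\Gamma^{-1}}$ solves the invertible system

$$\Sigma_0p+Gr=c,\qquad G'p-\Gamma^{-1}r=-\Gamma^{-1}\bar r .$$

We have unbiased samples of this system, so our results apply to it.

## 3 Error Analysis and Variance Bounds

We will show that the lifted equations have an approximate solution, and that their transpose has one too. Both are truncated Neumann series built from $G^{-1}$, and they are used only in the analysis. The first shows that the minimum of $F$ is small. The second shows that all points of small cost have nearly the same average.

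### 3.1 An Exact Error Formula

Define

$$\Delta_i=I-G^{-1}\hat G_i,\qquad \hat\psi_i=G^{-1}(\hat c_i-\hat G_ir^*).$$

The pairs $(\Delta_i,\hat\psi_i)$ are independent and have mean zero. For a set $B$ of batches and $1\le j\le|B|$, let

$$U_j(B)=\operatorname{avg}\ \Delta_{i_1}\cdots\Delta_{i_j},\qquad V_j(B)=\operatorname{avg}\ \Delta_{i_1}\cdots\Delta_{i_{j-1}}\hat\psi_{i_j},$$

where the averages run over ordered $j$-tuples of *distinct* elements of $B$. We put $U_0(B)=I$, and we omit $B$ when it is the set of all batches. Finally, let

$$Y(R)=\sum_{j=0}^kU_j(R),\qquad e(R)=\sum_{j=1}^kV_j(R),\qquad \eta=\sum_{j=1}^{k+1}V_j .$$

The first term of $\eta$ is $V_1=\frac1T\sum_t\psi_t$, the classical first-order error.

For any $x$, we write

$$z_S(x)=G^{-1}\operatorname{res}_S(x)=\operatorname*{avg}_{i\in S}\big[(I-\Delta_i)(x_{S\setminus i}-r^*)-\hat\psi_i\big]. \tag{5}$$

**Proposition 1** *(a) For every $S$,*

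$$\operatorname*{avg}_{i\in S}\,Y(S\setminus i)(I-\Delta_i)=\operatorname*{avg}_{i\in S}\,(I-\Delta_i)Y(S\setminus i)=I-U_{k+1}(S). \tag{6}$$

*(b) The point $x^\circ_R=r^*+e(R)$ satisfies $z_S(x^\circ)=-V_{k+1}(S)$ for every $S$.*

*(c) For every $x$, with $r=\operatorname{avg}_Rx_R$,*

$$(I-U_{k+1})(r-r^*)=\eta+\operatorname*{avg}_S\,Y(S^c)\,z_S(x)+\operatorname*{avg}_R\,U_{k+1}(R^c)(x_R-r). \tag{7}$$

**Proof.** Choose $i$ uniformly from $S$, and then a uniform ordered $j$-tuple of distinct elements of $S\setminus i$, where $j\le k$. The tuple alone is a uniform $j$-tuple of distinct elements of $S$. With $i$ attached at either end, it is a uniform $(j+1)$-tuple. Hence, averaging over $i\in S$, we have for $0\le j\le k$

$$\operatorname{avg}U_j(S\setminus i)=U_j(S),\qquad \operatorname{avg}U_j(S\setminus i)\hat\psi_i=V_{j+1}(S),$$

$$\operatorname{avg}U_j(S\setminus i)\Delta_i=\operatorname{avg}\Delta_iU_j(S\setminus i)=U_{j+1}(S),$$

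and for $1\le j\le k$

$$\operatorname{avg}V_j(S\setminus i)=V_j(S),\qquad \operatorname{avg}\Delta_iV_j(S\setminus i)=V_{j+1}(S).$$

Both averages in Eq. (6) thus equal $\sum_{j=0}^k(U_j(S)-U_{j+1}(S))$, which proves (a). Similarly,

$$z_S(x^\circ)=\sum_{j=1}^k\big(V_j(S)-V_{j+1}(S)\big)-V_1(S)=-V_{k+1}(S),$$

which proves (b).

For (c), consider all ordered partitions $(\tilde R,\{i\},R)$ of the $2k+1$ batches with $|\tilde R|=|R|=k$. Taking $S=R\cup\{i\}$ in Eq. (5), we obtain

$$\operatorname*{avg}_S\,Y(S^c)z_S(x)=\operatorname*{avg}_{(\tilde R,i,R)}Y(\tilde R)\big[(I-\Delta_i)(x_R-r^*)-\hat\psi_i\big].$$

We now average first over $i\in R^c$ with $R$ fixed, noting that $\tilde R=R^c\setminus i$. By part (a) and the preceding identities, the right-hand side is

$$\operatorname*{avg}_R\Big[\big(I-U_{k+1}(R^c)\big)(x_R-r^*)-\sum_{j=1}^{k+1}V_j(R^c)\Big].$$

The averages of $U_{k+1}(R^c)$ and $V_j(R^c)$ over $R$ are $U_{k+1}$ and $V_j$. Writing $x_R-r^*=(r-r^*)+(x_R-r)$ and using $\operatorname{avg}_R(x_R-r)=0$, we obtain Eq. (7). ■

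Note that Eq. (7) is an algebraic identity. It remains valid when $x$ depends on the samples in an arbitrary way.

### 3.2 Second Moments and the Remainder

Define a linear map on symmetric matrices by

$$\mathcal L(P)=E[H_tPH_t'].$$

It preserves the order $\preceq$, and we have $E[\Delta_iP\Delta_i']=\mathcal L(P)/m$ and $E[\hat\psi_i\hat\psi_i']=C/m$. The next proposition is the usual variance calculation for degenerate U-statistics.

**Proposition 2** *For every $B$ and $1\le j\le|B|$,*

$$E\big[U_j(B)U_j(B)'\big]\preceq\frac{\mathcal L^j(I)}{m^j\binom{|B|}j},\qquad E\big[V_j(B)V_j(B)'\big]\preceq\frac{\mathcal L^{j-1}(C)}{m^j\binom{|B|}j}.$$

*Moreover, $E[U_j(B)U_l(B)']=0$ and $E[V_j(B)V_l(B)']=0$ for $j\ne l$, including the case of $U_0$.*

**Proof.** Let $X$ be a product of distinct factors as in the definition of $V_j$. Taking expectations one factor at a time gives $E[XX']=\mathcal L^{j-1}(C)/m^j$. The average $\bar X$ of the $j!$ such products that use a given set of $j$ batches satisfies $\bar X\bar X'\preceq\operatorname{avg}XX'$, so it obeys the same bound.

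If two products $X$ and $\tilde X$ use different sets of batches, some batch occurs in exactly one of them. Then $X\tilde X'$ is linear in a zero mean factor that is independent of all other factors, so $E[X\tilde X']=0$. Since $V_j(B)$ is an average over $\binom{|B|}j$ sets, the assertions about $V_j$ follow. The argument for $U_j$ is the same. ■

We now compare the error of $\hat r$ with $\eta$. For an event $\mathcal E$, we write $E[X;\mathcal E]$ for the expectation of $X$ times the indicator of $\mathcal E$.

**Proposition 3** *Let $\theta\in(0,1)$, and let $\Lambda$ and $\kappa\ge0$ satisfy*

$$\operatorname{tr}\mathcal L^j(I)\le\Lambda\kappa^j,\qquad j=0,1,\ldots \tag{8}$$

*Assume that $\kappa\le\delta m$ and $\beta\le\theta/(12\Lambda)$. Then there is an event $\mathcal E$ of probability at least $1-\theta$ such that*

$$E\big[\|\hat r-r^*-\eta\|^2;\mathcal E\big]^{1/2}\le54\Big(\frac\Lambda\theta\Big)^2\sqrt{N\beta}\ \sqrt{\frac{\operatorname{tr}C}T}.$$

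**Proof.** Put $\tau^2=\operatorname{tr}C/m=N\operatorname{tr}C/T$ and $\gamma^2=3\Lambda/\theta$. We have $\Lambda\ge s$, so $\gamma^2\ge3$, and by assumption $\gamma\sqrt\beta\le1/2$.

Since $C\preceq(\operatorname{tr}C)I$, Prop. 2 and Eq. (8) give

$$E\|U_j(B)\|_F^2\le\Lambda\delta^j,\qquad E\|V_j(B)\|^2\le\Lambda\delta^{j-1}\tau^2 .$$

Using orthogonality and $\delta\le1/4$, we obtain

$$E\|Y(R)\|_F^2\le\tfrac43\Lambda,\qquad E\|I-\Delta_i\|_F^2\le\tfrac54\Lambda,\qquad E\|U_{k+1}(S)\|_F^2\le\tfrac14\Lambda\beta, \tag{9}$$

$$E\|e(R)\|^2\le\tfrac43\Lambda\tau^2,\qquad E\|\eta\|^2\le\tfrac43\Lambda\tau^2,\qquad E\|V_{k+1}(S)\|^2\le\Lambda\beta\tau^2. \tag{10}$$

Let $\mathcal E$ be the event that

$$\operatorname*{avg}_R\|Y(R)\|_F^2+\operatorname*{avg}_i\|I-\Delta_i\|_F^2+\frac1\beta\operatorname*{avg}_S\|U_{k+1}(S)\|_F^2\le\gamma^2 .$$

By Eq. (9), the left-hand side has mean at most $3\Lambda$, so $\mathbf P(\mathcal E)\ge1-\theta$ by Markov's inequality. We work on $\mathcal E$ from now on. In particular, $\|U_{k+1}\|\le\gamma\sqrt\beta\le1/2$.

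We first compare $\Sigma$ with $GG'$. Since $\hat G_i=G(I-\Delta_i)$, we have $\Sigma\preceq\gamma^2GG'$. In the other direction, averaging Eq. (6) over $S$ gives

$$G(I-U_{k+1})=\operatorname*{avg}_S\operatorname*{avg}_{i\in S}\hat G_i\,Y(S\setminus i).$$

Here $i$ and $S\setminus i$ are each uniformly distributed. By the Cauchy–Schwarz inequality, every vector $a$ satisfies

$$\tfrac12\|a'G\|\le\|a'G(I-U_{k+1})\|\le\gamma\Big(\operatorname*{avg}_i\|a'\hat G_i\|^2\Big)^{1/2}=\gamma\,(a'\Sigma a)^{1/2}.$$

Thus $GG'\preceq4\gamma^2\Sigma$. It follows that $\Sigma$ is invertible and

$$\gamma^{-2}\|z\|^2\le(Gz)'\Sigma^{-1}(Gz)\le4\gamma^2\|z\|^2,\qquad z\in\Re^s. \tag{11}$$

Next, by Prop. 1(b) and Eq. (11), the cost at the point $(x^\circ,r^*)$ is at most

$$F^\circ=4\gamma^2\operatorname*{avg}_S\|V_{k+1}(S)\|^2+\beta\operatorname*{avg}_R\|e(R)\|^2 .$$

By Eq. (10) and the inequalities $\Lambda\le\gamma^2/3$ and $\gamma^2\ge3$,

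$$E[F^\circ]\le\big(4\gamma^2+\tfrac43\big)\Lambda\beta\tau^2\le\tfrac32\gamma^4\beta\tau^2 .$$

A minimizer $(\hat x,\hat r)$ of $F$ has cost at most $F^\circ$, so by Eq. (11),

$$\operatorname*{avg}_S\|z_S(\hat x)\|^2\le\gamma^2F^\circ,\qquad \operatorname*{avg}_R\|\hat x_R-\hat r\|^2\le F^\circ/\beta .$$

Finally, we apply Eq. (7) to $\hat x$. By the Cauchy–Schwarz inequality, its last two terms have norms at most $\gamma^2\sqrt{F^\circ}$ and $\gamma\sqrt{F^\circ}$. Subtracting $(I-U_{k+1})\eta$ from both sides and using $\|(I-U_{k+1})^{-1}\|\le2$, we obtain

$$\|\hat r-r^*-\eta\|\le2\gamma\sqrt\beta\,\|\eta\|+4\gamma^2\sqrt{F^\circ}.$$

By Eq. (10), $E\|\eta\|^2\le\frac49\gamma^2\tau^2$. The root mean square of the right-hand side is therefore at most

$$\Big(\tfrac43\gamma^2+4\sqrt{3/2}\,\gamma^4\Big)\sqrt\beta\,\tau\le6\gamma^4\sqrt\beta\,\tau,$$

which is the stated bound. ■

### 3.3 The Main Bound

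The constant $\Lambda$ may be large, but it is multiplied by a power of $\beta=\delta^k$. This is why a norm that we do not know, and that differs greatly from the norm used in Eq. (4), costs only a logarithmic number of batches.

**Proposition 4** *Let $\theta\in(0,1)$, $\chi\ge1$, and $0\le\kappa\le\delta m$, and assume that*

$$\varepsilon:=54\,s^2\chi^{5/2}\theta^{-2}\sqrt{N\beta}\le1. \tag{12}$$

*There is an event $\mathcal E$ of probability at least $1-\theta$ with the following properties.*

*(a) For every positive definite $Q$ with condition number at most $\chi$ and $\kappa(Q)\le\kappa$,*

$$E\big[\|\hat r-r^*\|_Q^2;\mathcal E\big]^{1/2}\le\Big(\sqrt{1+4\kappa/T}+\varepsilon\Big)\frac{\sigma_Q}{\sqrt T}.$$

*(b) For every positive definite $P$ with condition number at most $\chi$, $\mathcal L(P)\preceq\kappa P$, and $C\preceq P$, and for every $g\in\Re^s$,*

$$E\Big[\Big(g'(\hat r-r^*)-\frac1T\sum_{t=1}^Tg'\psi_t\Big)^2;\mathcal E\Big]^{1/2}\le\Big(2\sqrt{\kappa/T}+\varepsilon\sqrt s\Big)\sqrt{\frac{g'Pg}T}.$$

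**Proof.** If no such $Q$ or $P$ exists, there is nothing to prove. In case (a), scale $Q$ so that $I\preceq Q\preceq\chi I$. Equation (3) says that $E[H_t'QH_t]\preceq\kappa Q$, and hence

$$\operatorname{tr}\big(Q\mathcal L^j(X)\big)\le\kappa^j\operatorname{tr}(QX)\qquad\text{for all }X\succeq0. \tag{13}$$

In case (b), $\mathcal L^j(I)\preceq\kappa^jP/\lambda_{\min}(P)$. In both cases Eq. (8) holds with $\Lambda=s\chi$, and Eq. (12) implies $\beta\le\theta/(12\Lambda)$. Proposition 3 then provides an event $\mathcal E$, which does not depend on $Q$ or $P$, such that

$$E\big[\|\hat r-r^*-\eta\|^2;\mathcal E\big]^{1/2}\le\frac\varepsilon{\sqrt\chi}\sqrt{\frac{\operatorname{tr}C}T}. \tag{14}$$

For $2\le j\le k+1$ we have $\binom Nj\ge\binom N2=Nk$. Since $\kappa/m\le1/4$ and $N\le3k$,

$$\sum_{j=2}^{k+1}\frac{\kappa^{j-1}}{m^j\binom Nj}\le\frac1{Tk}\cdot\frac{4\kappa}{3m}\le\frac{4\kappa}{T^2}. \tag{15}$$

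In case (a), Prop. 2 and Eqs. (13) and (15) give $E\|\eta\|_Q^2\le(1+4\kappa/T)\sigma_Q^2/T$. We combine this with Eq. (14), using $\|\cdot\|_Q\le\sqrt\chi\|\cdot\|$ and $\operatorname{tr}C\le\sigma_Q^2$.

In case (b), $\mathcal L^{j-1}(C)\preceq\kappa^{j-1}P$, so Prop. 2 and Eq. (15) give $E[(g'(\eta-V_1))^2]\le4\kappa\,g'Pg/T^2$. We combine this with Eq. (14), using $\|g\|^2\operatorname{tr}C\le s\chi\,g'Pg$. ■

Since $\sqrt{N\beta}\le2\delta^{k/4}$, a prescribed value of $\varepsilon$ is reached with

$$k=O\Big(1+\frac{\log(s\chi/\theta\varepsilon)}{\log(1/\delta)}\Big). \tag{16}$$

With the default $\delta=1/4$, the method needs no knowledge of $\kappa$, and the only condition on the samples is $m\ge4\kappa$. Thus $O((1+\kappa)\log(s\chi/\theta\varepsilon))$ samples suffice, and $4\kappa/T\le1/N$. The factor $64^k$ in the operation count is polynomial in $s\chi/\theta\varepsilon$. A smaller constant $\delta$ makes its exponent as small as desired, at the price of a constant factor in the number of samples.

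Because one estimate serves all norms, it is natural to ask how small $\kappa(Q)$ can be. The answer is classical in the theory of mean square stability (see [BEF94], Ch. 9):

$$\inf_{Q\succ0}\kappa(Q)=\rho,\qquad\text{the spectral radius of }\mathcal L .$$

Indeed, Eq. (13) shows that $\rho\le\kappa(Q)$. Conversely, let $\kappa>\rho$ and let $\mathcal L^*(Q)=E[H_t'QH_t]$. The matrix $Q=\sum_{j\ge0}\kappa^{-j}(\mathcal L^*)^j(I)$ satisfies $\mathcal L^*(Q)=\kappa(Q-I)\preceq\kappa Q$, and its condition number is at most $\|Q\|$. Proposition 4 applies to this $Q$ with $\chi=\|Q\|$.

The number $\rho$ is unchanged by invertible transformations of the equations or of the unknowns, so it is an intrinsic condition number of the sampled system. If $T<\rho$, then in every weighted Euclidean norm there is an exactly known right-hand side whose first-order error exceeds the size of the solution.

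## 4 The Number of Samples Required

We now show that the factors $\kappa$ and $\log s$ cannot be removed, for any matrix and any weighted Euclidean norm. The estimators in this section may be randomized and may know $G$, $Q$, and $\kappa$.

**Proposition 5** *Fix an invertible $G$, a positive definite $Q$, and $\kappa>0$.*

*(a) Let $T\le\ln s/\ln(1+1/\kappa)$. For every estimator and every $M>0$, there is a distribution of the samples with $E[G_t]=G$, $\kappa(Q)=\rho=\kappa$, and $\sigma_Q=0$, under which*

$$\mathbf P\big(\|\hat r-r^*\|_Q>M\big)>1/2 .$$

*(b) Fix $c\ne0$ and $\lambda\in(0,1/2]$. Suppose that an estimator satisfies $\|\hat r-r^*\|_Q\le\lambda\|r^*\|_Q$ with probability at least $2/3$, whenever $c_t=c$, $E[G_t]$ is a positive multiple of $G$, and $\kappa(Q)\le\kappa$. Then $T\ge\kappa/(57\lambda^2)$.*

**Proof.** (a) Let $p=1/(1+\kappa)$. Let $D_t$ be diagonal, with independent entries equal to $1/p$ with probability $p$ and to $0$ otherwise. These entries have mean $1$ and variance $\kappa$. Put

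$$G_t=GQ^{-1/2}D_tQ^{1/2},\qquad c_t=G_tr^*.$$

Then $\psi_t=0$ and $\mathcal L^*(Q)=\kappa Q$, so $\sigma_Q=0$ and $\kappa(Q)=\rho=\kappa$.

The samples depend on the $\ell$th coordinate of $w=Q^{1/2}r^*$ only if the $\ell$th entry of some $D_t$ is nonzero. Each coordinate is missed, independently, with probability $(1+1/\kappa)^{-T}\ge1/s$. Hence some coordinate is missed with probability at least $1-1/e$.

Draw $w$ uniformly from $[-10M,10M]^s$. Given the samples, the first missed coordinate is still uniform, so any guess is within $M$ of it with probability at most $1/10$. The error thus exceeds $M$ with probability at least $0.9(1-1/e)>1/2$, and the same is true for some fixed $w$.

(b) Let $G_t=(a+\sqrt\kappa\,w_t)G$, where the $w_t$ are standard Gaussian and $a$ is $1$ or $1+5\lambda$. The noise level is $\kappa/a^2\le\kappa$, and the solution is $G^{-1}c/a$. The two sets of acceptable estimates are disjoint, because $(1+\lambda)/(1+5\lambda)<1-\lambda$. The two distributions of the data must therefore be at total variation distance at least $1/3$. By Pinsker's inequality this distance is at most $(5\lambda/2)\sqrt{T/\kappa}$, and the result follows. ■

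When $c$ is known, $\sigma_Q^2\le\kappa(Q)\|r^*\|_Q^2$. Proposition 4 then gives relative error $\lambda$, with probability $2/3$, from $O((1+\kappa)\log(s\chi)+\kappa/\lambda^2)$ samples. The second term matches Prop. 5(b).

For general right-hand sides, let $T^*(s,\kappa)$ be the least $T\ge1$ for which some estimator satisfies

$$\mathbf P\big(\|\hat r-r^*\|\le4\sigma_I/\sqrt T\big)\ge2/3$$

for all distributions with finite second moments, invertible $G$, and $\kappa(I)\le\kappa$.

**Proposition 6** *There is an absolute constant $K$ such that, for all $s\ge2$ and $\kappa>0$,*

$$\frac12\Big(1+\frac{\ln s}{\ln(1+1/\kappa)}\Big)\le T^*(s,\kappa)\le K\Big(1+\frac{\ln s}{\ln(1+1/\kappa)}\Big).$$

*The upper bound is attained by lifted regression.*

**Proof.** The lower bound follows from Prop. 5(a) and $T^*\ge1$.

For the upper bound, use Prop. 4(a) with $Q=I$, $\chi=1$, $\theta=1/6$, and $\varepsilon\le1/4$. Since $4\kappa/T\le1/3$, we have $E[\|\hat r-r^*\|^2;\mathcal E]\le2\sigma_I^2/T$. By Markov's inequality the failure probability is at most $1/6+1/8<1/3$.

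If $\kappa\ge1/4$, take $\delta=1/4$ and $m=\lceil4\kappa\rceil$. By Eq. (16), $T=O(\kappa\ln s)$, and $\kappa\le1/\ln(1+1/\kappa)$. If $\kappa<1/4$, take $\delta=\kappa$ and $m=1$. Then $T=O(1+\ln s/\ln(1/\kappa))$, and $\ln(1+1/\kappa)\le2\ln(1/\kappa)$. ■

## 5 Examples

### 5.1 Separately estimated components

In the experiments of [WPB09], the components on and above the diagonal of the symmetric matrix $G$ are estimated independently. Suppose that their samples have a common variance $v$. For symmetric $X$, we then have

$$E\big[(G_t-G)X(G_t-G)\big]=v\big((\operatorname{tr}X)I+X-\operatorname{diag}X\big),$$

where $\operatorname{diag}X$ is the diagonal part of $X$. Taking $X=G^{-2}$ and $X=I$ gives

$$v\|G^{-1}\|_F^2\le\kappa(I)\le2v\|G^{-1}\|_F^2,\qquad \|E[H_tH_t']\|=sv\|G^{-1}\|^2 .$$

When a few small eigenvalues dominate $\|G^{-1}\|_F$, the second quantity is larger than the first by a factor of order $s$. The following proposition shows that the estimate (2) can then fail.

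**Proposition 7** *Let $s=n+1$ and $G=\operatorname{diag}(1,6\sqrt n,\ldots,6\sqrt n)$. Let $c_t=c=r^*=(1,0,\ldots,0)'$, and let $G_t-G$ be symmetric, with independent standard Gaussian components on and above the diagonal. Then $\kappa(I)=\sigma_I^2=37/36$, so lifted regression attains any fixed accuracy, with any fixed probability less than $1$, from $O(\log s)$ samples.*

*However, if $n\to\infty$ and $T=o(\sqrt n)$, then $\hat G^{-1}\hat c\to0$ in probability. The same is true of the estimate (2) with $\bar r=0$, for any positive definite $\Sigma$ and any $\beta>0$, even if these depend on the samples.*

**Proof.** Since $G$ is diagonal, $E[H_t'H_t]=(\operatorname{tr}G^{-2})I=\frac{37}{36}I$. The first assertion follows from Prop. 4(a). For the second, write

$$\hat G=\begin{pmatrix}1+w/\sqrt T& h'/\sqrt T\\ h/\sqrt T& B\end{pmatrix},\qquad B=6\sqrt n\,I+W/\sqrt T,$$

where $w$ and $h$ are standard Gaussian and $W$ is an $n\times n$ Gaussian Wigner matrix. In probability, $\|h\|^2/n\to1$ and $\|W\|/\sqrt n\to2$ (see [AGZ10], Ch. 2). Thus $3\sqrt n\,I\preceq B\preceq9\sqrt n\,I$ with probability tending to $1$. On that event, the Schur complement satisfies

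$$d=1+\frac w{\sqrt T}-\frac{h'B^{-1}h}T\le1+|w|-\frac{\|h\|^2}{9\sqrt n\,T},$$

so $d\to-\infty$ in probability. The solution of the averaged system is

$$\hat G^{-1}\hat c=\frac1d\begin{pmatrix}1\\-B^{-1}h/\sqrt T\end{pmatrix}.$$

Since $\|B^{-1}h\|$ is bounded in probability, this vector tends to $0$. Its cost in Eq. (2) is $\beta\|\hat G^{-1}\hat c\|^2$, so the minimizer of Eq. (2) has norm at most $\|\hat G^{-1}\hat c\|$. ■

In particular, the iterative updating of $\Sigma$ proposed in [WPB09] does not help in this example, as long as the penalty is $\beta\|r\|^2$.

### 5.2 Importance sampling and the divergence factor

Suppose that $G=\sum_\omega G(\omega)$ is a large finite sum, and that $G_t=G(\omega_t)/\xi(\omega_t)$ with $\omega_t$ drawn from a positive distribution $\xi$. Then

$$1+\kappa(Q)=\max_{\|r\|_Q=1}\ \sum_\omega\frac{\|G^{-1}G(\omega)r\|_Q^2}{\xi(\omega)} .$$

For scalar $G$, this is exactly the divergence factor of [WPB09], which was introduced there to measure the quality of $\xi$ for one component at a time. The matrix version is convex in $\xi$, and by Prop. 4 it bounds, up to a logarithm, the number of samples needed for the whole system. For the least squares problem we may take $Q=G$. Then $\|\hat r-r^*\|_Q^2$ is the excess cost within the subspace, and $\chi$ is the condition number of $G$.

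### 5.3 Policy evaluation

Let $G_t=I-\alpha P_t$, where $\alpha\in(0,1)$ and $P_t$ is a random stochastic matrix with mean $\bar P$. Its rows may be arbitrarily dependent, as with common random numbers. Let $\mu'=(1,\ldots,1)(I-\alpha\bar P)^{-1}$, so that

$$1\le\mu_\ell\le s/(1-\alpha),\qquad \alpha\mu'\bar P\le\mu' .$$

Write $\|r\|_\mu^2=\sum_\ell\mu_\ell r_\ell^2$, and define $Q$ by $\|r\|_Q=\|Gr\|_\mu$. Thus $\|\hat r-r^*\|_Q$ is a weighted Bellman residual.

Let $\|r\|_\mu=1$ and $p=\alpha\|\bar Pr\|_\mu$. By Jensen's inequality, $\alpha^2E\|P_tr\|_\mu^2\le\alpha$, and so $p\le\sqrt\alpha$. Hence

$$\frac{E\|H_tr\|_Q^2}{\|r\|_Q^2}\le\frac{\alpha-p^2}{(1-p)^2}\le\frac\alpha{1-\alpha},$$

where the last inequality is equivalent to $(p-\alpha)^2\ge0$. Also, $\|G\|\le2\sqrt s$ and $\|G^{-1}\|\le\sqrt s/(1-\alpha)$, so $Q$ has condition number at most $4s^3/(1-\alpha)^3$.

For fixed $\theta$ and $\varepsilon$, Prop. 4(a) therefore applies with

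$$O\Big(\frac1{1-\alpha}\log\frac s{1-\alpha}\Big)$$

samples, although $\mu$ is unknown to the method. A threshold of order $1/(1-\alpha)$, up to logarithms, was obtained in the maximum norm by Li et al. [LWC20], using independent transitions and the structure of Markov chains.

### 5.4 Regression coefficients

Let $G_t=u_tu_t'$ and $c_t=u_ty_t$, without assuming that $y_t$ follows a linear model. Suppose that

$$E(a'u_t)^4\le L(a'Ga)^2\ \text{ for all }a,\qquad E\big[(y_t-u_t'r^*)^2u_tu_t'\big]\preceq\nu G .$$

The Cauchy–Schwarz inequality gives $E[(u_t'G^{-1}u_t)u_tu_t']\preceq Ls\,G$. Hence Prop. 4(b) applies with $P=\nu G^{-1}$ and $\kappa=Ls$.

Let $s\to\infty$ with $L$ fixed and the condition number of $G$ polynomially bounded in $s$, and take $\theta=1/s$ and $\varepsilon\le1/s$. For a sufficiently large constant $K$, the condition $T\ge Ks\log s$ then ensures that, for each deterministic $g$,

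$$g'(\hat r-r^*)=\frac1T\sum_{t=1}^Tg'\psi_t+o_P\Big(\sqrt{\nu\,g'G^{-1}g/T}\Big).$$

This is the expansion on which Gaussian confidence intervals rest. The method of [CK26] obtains asymptotic normality under fourth moment conditions when $s\log^2(eT)=o(T)$.

## 6 Conclusion

We have shown that an invertible simulation-based linear system can be solved with first-order optimal accuracy once the number of samples exceeds, by a logarithmic factor, one plus the relative noise level of its matrix. Only second moments are needed, and the matrix itself may still be badly estimated. For the unweighted norm, the resulting sample size is optimal up to a constant factor in the worst case over noise distributions.

Our lower bounds hold for every matrix, but they use particular noise distributions. They also do not show that the factor $\log\chi$ is necessary when the norm is unknown. Whether it can be removed, leaving a bound in terms of $\rho$ and $s$ alone, remains open. On the practical side, the lifted problem grows exponentially with $k$, and we have not tested the method numerically. Small values of $k$, and iterative solvers that exploit the sparsity of Eq. (4), are the natural place to begin.
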